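# Logarithmic Regret in Online False Discovery Rate Control: Learning the Rejection Rule from Masked p-values

Claude

*Autonomous unpublished manuscript*

## Abstract

Online multiple testing requires an irrevocable decision on each hypothesis in a stream while the false discovery rate (FDR) stays below a target. Procedures with finite-sample guarantees restrict how test levels may depend on the past, which excludes general learning algorithms. Procedures that learn a covariate-dependent rule freely are valid only asymptotically. We give a procedure that accepts an arbitrary learning algorithm and, for independent p-values, controls the FDR at every fixed time. Over $T$ hypotheses from a regular two-groups model, its shortfall in discoveries relative to the oracle rule is $O(\log T)$ plus a constant multiple of the learner's cumulative error. This yields regret $O(\log T)$ without covariates, $O(K\log(eT/K))$ for $K$-parameter models, and $O(T^{d/(2\beta+d)})$ for $\beta$-smooth dependence on $d$ covariates. We prove matching lower bounds for all valid procedures. The logarithm is necessary even when the distribution is known.

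## 1 Introduction

This paper studies how to learn a rejection rule during online multiple testing. Hypotheses arrive one at a time, each with a p-value and a covariate, and each must be accepted or rejected before the next arrives. The analyst wants many discoveries while keeping the FDR [3] below a level $q$. An experimentation platform, for example, may find that tests of one kind succeed far more often than others, and would like to move its error budget towards them.

Most procedures with finite-sample guarantees descend from alpha-investing [9]. They hold a wealth that pays for tests and is replenished by discoveries. Their FDR proofs under independence require the test levels to be *monotone* in past outcomes [8, 16, 21, 22]. A learned rule is generally not monotone, since a discovery in one region of the covariate space should lower the levels in another.

A second line of work aims at the optimal Bayesian rule. Gang, Sun and Wang [10] estimate it from the stream and prove asymptotic FDR control. They describe optimality in the online setting as open [10, Remark 2]. Ao, Chen, Simchi-Levi and Zhu [1] obtain regret $O(\sqrt T)$, and $O(\log^2T)$ for discrete distributions, but assume that the model is known. This leaves the following question: *can an online procedure learn the optimal rule at the optimal rate and still control the FDR in finite samples?* We show that it can.

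### 1.1 Contributions

- **Validity with any learner.** We introduce a randomized masking of p-values from which the oracle rule remains identifiable. Any algorithm may learn from the masked stream, and a separate wealth process makes the decisions. The FDR is at most $q$ at every fixed time, even if the learner is misspecified or the stream is not stationary.
- **A black-box regret bound.** With a known horizon, the regret is at most a constant times the sum of $\log T$ and the learner's cumulative error. The wealth process uses no parameter of the distribution.
- **Optimal rates.** We determine the minimax regret in true discoveries, up to constants, in the three settings of Table 1. The lower bounds apply to every valid online procedure.

**Table 1.** Guarantees for online testing. Regret is measured against the population oracle.

| Paper | Rejection rule | Error control | Regret | Lower bound |
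|---|---|---|---|---|
| [16, 21, 22] | Monotone, no covariates | Finite-sample FDR | No sublinear bound given | – |
| [8] | Monotone, covariates | Finite-sample FDR | No sublinear bound given | – |
| [10] | Learned | Asymptotic FDR | No rate given | – |
| [1] | Model known | Posterior FDP | $O(\sqrt T)$ in general | $\Omega(\sqrt T)$, for discrete laws varying with $T$ |
| This paper | Learned, no covariates | Finite-sample FDR | $O(\log T)$ | Matching |
| This paper | Learned, $K$ parameters | Finite-sample FDR | $O(K\log(eT/K))$ | Matching |
| This paper | Learned, $\beta$-Hölder on $[0,1]^d$ | Finite-sample FDR | $O(T^{d/(2\beta+d)})$ | Matching |

**Related literature.** Three lines of work are closest to ours.

**Online FDR control.** Javanmard and Montanari [16] prove FDR control for monotone rules by changing one p-value and comparing the two trajectories. We use this argument, the reduced first reward of [21], and the idea of paying only for large p-values from SAFFRON [22] and Storey [23]. Chen and Arias-Castro [7] prove first-order optimality of LORD in a sparse model. Xu, Fischer and Ramdas [25] improve online procedures through e-closure. Gu, Zhao, Sun and Xia [13] study a related selection problem with partial feedback, in which the FDR converges to its target.

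**Masking.** Estimating false discoveries with decoys that the analyst cannot recognize goes back to Barber and Candès [2]. AdaPT [17] and its asymmetric extension [6] use masked p-values to allow arbitrary model fitting offline. Data fission [18] splits an observation by external randomization. Our masking is a variant of these constructions. It reveals a random half of the potential decoys, so the decoy intensity can be estimated without a model.

**Online resource allocation.** Ao et al. [1] treat testing as a knapsack problem with replenishment and protect the budget with safety buffers. Gao et al. [11] run separate algorithms for learning and for decisions in online linear programming, and confine the decision sequence to a small neighborhood of the learned solution. Huang, Liu and Hao [15] use a related design for queueing networks. We use the same separation, which here also carries the validity proof. The end-of-horizon mechanism behind our logarithmic lower bound is familiar from knapsack and multisecretary problems [4, 19].

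**Structure of the paper.** Section 2 sets up the problem. Section 3 introduces the masking and establishes validity. Section 4 bounds the regret, and Section 5 gives the lower bounds. Proofs are in the appendix.

## 2 Online multiple testing with covariates

**Notations.** We write $x_+=\max\{x,0\}$ and $x\vee y=\max\{x,y\}$. The $L^2$ norm under the covariate distribution is $\|\cdot\|$. Conditional expectation given the first $t-1$ rounds and any random seed of the learner is $\mathbb E_t$. Positive constants $c,C$ may change between lines and never depend on time or on the horizon.

### 2.1 Online procedures and validity

In round $t$ we observe a covariate $X_t$ and a p-value $P_t$. A hidden label $H_t$ equals $0$ if the hypothesis is null and $1$ otherwise. An online procedure chooses $\delta_t\in\{0,1\}$ from the observations so far and independent randomness, where $1$ means rejection. Put
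$$R_n=\sum_{t\le n}\delta_t,\qquad S_n=\sum_{t\le n}H_t\delta_t,\qquad V_n=R_n-S_n,\qquad \mathrm{FDP}_n=\frac{V_n}{R_n\vee1}.$$
Fix $q\in(0,1)$. A procedure is *valid* if $\mathbb E[\mathrm{FDP}_n]\le q$ for every $n$ and every stream satisfying the following condition.

**A1.** (Independence) Given all covariates and labels, the p-values are independent and each null p-value has a nondecreasing density.

Uniform nulls satisfy A1. The covariates, labels and non-null distributions are arbitrary.

### 2.2 The oracle rule

To discuss power, suppose that the rounds are i.i.d. Fix $\lambda\in(0,1)$ and define
$$G(p\mid x)=\mathbb P(P\le p\mid X=x),\qquad \kappa(x)=\frac{1-G(\lambda\mid x)}{1-\lambda}.$$
For uniform nulls, $\kappa(x)$ is Storey's upper bound on $\mathbb P(H=0\mid X=x)$. A *rule* is a measurable function $s$ with values in $[0,\lambda]$. It rejects when $P<s(X)$. Its discovery rate, estimated false discovery count per round, and surplus are
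$$r(s)=\mathbb E\,G(s(X)\mid X),\qquad v(s)=\mathbb E[\kappa(X)s(X)],\qquad h(s)=q\,r(s)-v(s).$$
The oracle value is
$$r^\star=\sup\{r(s):h(s)\ge0\}. \tag{1}$$

Suppose that non-null p-values never exceed $\lambda$. Then $\kappa$ is the exact null probability, and (1) is the usual Bayes oracle at marginal FDR $q$ [17, 24]. When its constraint binds, it makes $(1-q)r^\star$ true discoveries per round. In other cases (1) is conservative in the same way as Storey's offline procedure.

### 2.3 Performance metric

We measure regret in discoveries and in true discoveries:
$$\mathrm{Reg}_n=nr^\star-\mathbb E R_n,\qquad \mathrm{Reg}^{\rm true}_n=n(1-q)r^\star-\mathbb E S_n.$$
Our upper bounds hold for both. Our lower bounds concern the second, in models where $\kappa$ is exact.

### 2.4 Main assumptions and summary of the results

The next two assumptions are used only for regret.

**A2.** (Regular two-groups model) The triples $(X_t,H_t,P_t)$ are i.i.d., and nulls are uniform given $X_t$. Each $G(\cdot\mid x)$ is continuous and concave on $[0,\lambda]$ and vanishes at $0$. Its derivative is locally Lipschitz on $(0,\lambda)$, with $p^2|G''(p\mid x)|\le L$ almost everywhere.

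**A3.** (Some strong signals) For a set $\mathcal X_0$ of positive probability,
$$\lim_{p\downarrow0}\ \inf_{x\in\mathcal X_0}\frac{G(p\mid x)}{p\log^2(1/p)}=\infty.$$

**Example 2.1.** One-sided Gaussian tests with bounded nonnegative effect sizes satisfy the shape conditions in A2. They satisfy A3 if the effect size and the non-null probability are bounded away from zero on a set of positive probability.

By A3, the rule equal to a small constant on $\mathcal X_0$ and zero elsewhere has $h>0$. Hence $r^\star>0$, and Slater's condition holds for the concave program (1). There is therefore a multiplier $y\ge0$ such that
$$\ell(s):=r^\star-r(s)-y\,h(s)\ge0\quad\text{for every rule }s.$$
The *error* of a rule is
$$\Delta(s)=\ell(s)+h(s)^2.$$
The first term is an excess risk in an unconstrained classification problem. The second charges imbalance only quadratically, so a learner need not output feasible rules.

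**Theorem 2.1** (Theorems 3.1 and 4.1, informal). *Let any learner produce rules $\hat s_1,\hat s_2,\dots$ from the masked stream. Our procedure is valid, and under A2 and A3,*
$$\mathrm{Reg}_T\le C\Big(\log T+\sum_{t\le T}\mathbb E\Delta(\hat s_t)\Big).$$

## 3 Masked p-values and reserve rules

This section separates the information used for learning from the information used to update the wealth.

### 3.1 The masking

Independently in each round, split $P_t$ into a *masked value* $Y_t$ and a *hidden bit* $D_t$.

- If $P_t\le\lambda$, set $Y_t=P_t$ and $D_t=0$.
- If $P_t>\lambda$, toss a fair coin. On heads, draw $Y_t$ uniformly from $[0,\lambda]$ and set $D_t=1$. We call this round a *decoy*. On tails, set $Y_t=\infty$ and $D_t=0$.

Let $b=2\lambda/(1-\lambda)$. Given $X=x$, decoys have density $\kappa(x)/b$ on $[0,\lambda]$. Charging $b$ for each decoy in a rejection region therefore costs $v(s)$ on average. Moreover, for $p\le\lambda$,
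$$G(p\mid x)=\mathbb P(Y\le p\mid x)-\frac p\lambda\,\mathbb P(Y=\infty\mid x),\qquad \kappa(x)=\frac{2\,\mathbb P(Y=\infty\mid x)}{1-\lambda}. \tag{2}$$
Thus $r(s)$ and $h(s)$ have bounded unbiased estimators based on $(X,Y)$ alone.

### 3.2 Consequences of the masking

A *reserve* $\omega_t\in[0,\infty]$ is the amount of wealth that round $t$ may not touch. It can be any function of $(X_i,Y_i)_{i\le t}$ and an independent seed, provided that $\omega_t=\infty$ when $Y_t=\infty$. It may not use the hidden bits, the wealth or past decisions.

> **Algorithm 1: Reserve rule**
>
> Set $W_1=q/2$. For $t=1,2,\dots$:
> 1. Mask $P_t$ and compute the reserve $\omega_t$.
> 2. Set $\rho_t=\min\{1,(W_t-\omega_t)_+/(2b)\}$ and draw $U_t$ uniformly from $[0,1)$.
> 3. Decide $\delta_t=(1-D_t)\,\mathbb 1\{U_t<\rho_t\}$.
> 4. Update $W_{t+1}=W_t+q\delta_t-b\rho_tD_t-\frac q2\,\delta_t\mathbb 1\{R_{t-1}=0\}$.

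Since $b\rho_t\le W_t/2$, we always have $W_{t+1}\ge W_t/2>0$. Summing the updates gives
$$\sum_{t\le n}b\rho_tD_t\le q\,(R_n\vee1). \tag{3}$$

**Theorem 3.1** (Validity). *Algorithm 1 is valid for every choice of reserves.*

The procedure need not be monotone in the p-values. Once the masked stream is fixed, however, it is monotone in the hidden bits. The randomization in step 2 ensures this: a trajectory with more wealth may pay more for a decoy, but never enough to fall below a trajectory with less.

## 4 Logarithmic regret with a black-box learner

A *learner* outputs before round $t$ a rule $\hat s_t$ with values in $[0,\lambda/2]$, computed from $(X_i,Y_i)_{i<t}$. Write $\Delta_t=\Delta(\hat s_t)$. We now choose reserves that follow the learner and correct its imbalance.

### 4.1 Regret decomposition and rescaling

Let $m_t:\mathbb R\to[0,3/2]$ be nondecreasing and zero on $(-\infty,0]$. Choose
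$$\omega_t=\inf\{w:\ Y_t<\hat s_t(X_t)\,m_t(w)\},\qquad\inf\emptyset=\infty. \tag{4}$$
Then Algorithm 1 almost surely applies the rule $\theta_t\hat s_t$, where $\theta_t=m_t(W_t-2bU_t)$.

**Lemma 4.1** (Decomposition). *Under A2 and A3,*
$$\mathrm{Reg}_n\le\sum_{t\le n}\mathbb E\,\ell(\theta_t\hat s_t)+y\,\mathbb EW_{n+1},\qquad \mathrm{Reg}_n^{\rm true}\le(1-q)\mathrm{Reg}_n+q.$$

Regret thus comes from departures from the oracle and from unspent wealth. The next lemma shows that rescaling a good rule moves the wealth at first order, at only a second-order cost.

**Lemma 4.2** (Rescaling). *Under A2 and A3, there are $c,C,\Delta_0>0$ such that for every rule $s\le\lambda/2$ and every $|u|\le1/2$:*

*(a) $\ell((1+u)s)\le C(u^2+\Delta(s))$.*

*(b) $u\,h((1+u)s)\le-cu^2+C\Delta(s)$.*

*(c) If $\Delta(s)\le\Delta_0$, then $h(\theta s)\ge c\theta$ for $0\le\theta\le1/2$. Moreover, $r(\theta s)/(\theta\log^2(1/\theta))\to\infty$ as $\theta\downarrow0$, uniformly over such $s$.*

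### 4.2 Steering the wealth

We steer the wealth into an interval $(0,B_t)$. The correction has size about $1/B_t$ in the bulk of the interval and grows near its ends. Define
$$\psi(z)=\frac1{(1-z)^2}-\frac1{z^2}\qquad(0<z<1),$$
with $\psi=-\infty$ for $z\le0$ and $\psi=+\infty$ for $z\ge1$. Let $\varphi(w,B)$ be $\psi(w/B)/B$ clipped to $[-1/2,1/2]$.

Spending must also slow down when the wealth is nearly exhausted. For this, let $\chi(w)=\min\{1,e^{1-1/w}\}$ for $w>0$, and $\chi(w)=0$ otherwise.

A *schedule* is a deterministic sequence with
$$B_t\ge B_1=(4+2b)^2,\qquad|B_{t+1}-B_t|\le1/B_t.$$

> **Algorithm 2: Learning from masked p-values with wealth feedback**
>
> Input: a learner and a schedule. In round $t$:
> 1. Obtain $\hat s_t$ and set $m_t(w)=\chi(w)\,(1+\varphi(w,B_t))$.
> 2. Run one round of Algorithm 1 with the reserve (4).
> 3. Pass $(X_t,Y_t)$ to the learner.

**Lemma 4.3** (Wealth control). *Let $u_t=\varphi(W_t,B_t)$. Under A2 and A3,*
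$$\sum_{t\le n}\mathbb Eu_t^2+\mathbb EW_{n+1}\le C\Big(B_{n+1}+\sum_{t\le n}B_t^{-2}+\sum_{t\le n}\mathbb E\Delta_t\Big).$$

A wide interval needs little correction but leaves wealth unspent. With a known horizon, the interval can be wide in the middle of the stream and narrow at both ends.

**Theorem 4.1** (Main theorem). *Algorithm 2 is valid. Under A2 and A3, for every learner, every schedule and every $n$,*
$$\mathrm{Reg}_n\le C\Big(B_{n+1}+\sum_{t\le n}B_t^{-2}+\sum_{t\le n}\mathbb E\Delta_t\Big). \tag{5}$$
*In particular, for $T\ge2$, the schedule $B_t^2=B_1^2+\min\{t-1,(T+1-t)_+\}$ gives*
$$\mathrm{Reg}_T\vee\mathrm{Reg}_T^{\rm true}\le C\Big(\log T+\sum_{t\le T}\mathbb E\Delta_t\Big).$$
*The constant depends only on $q,\lambda,L,\mathbb P(\mathcal X_0)$, the rate of divergence in A3, and the rate at which $\mathbb P(P\le p)\to0$ as $p\downarrow0$.*

**Remark 4.1.** Without a horizon, the schedule $B_t^3=B_1^3+t-1$ in (5) replaces the logarithm by $n^{1/3}$, for all $n$ at once.

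### 4.3 Learners

We use the known-horizon schedule from now on. Without covariates, no parametric model is needed.

**Corollary 4.1.** *Suppose there are no covariates, A2 and A3 hold, and $h(\lambda/2)<0$. A learner that does not depend on $G$ achieves regret $O(\log T)$.*

With covariates, (2) turns learning into regression.

**A4.** (Regression model) We have $G(\cdot\mid x)=G_{\pi^\star(x)}$ for a known family $(G_\pi)$ indexed by a compact convex subset $\Pi$ of a Euclidean space. The function $\pi^\star$ belongs to a known class $\mathcal F$. In addition:

- For some $p_1,\dots,p_k\in(0,\lambda]$, the map $\mu(\pi)=(G_\pi(p_j))_{j\le k}$ is bi-Lipschitz. The function $\kappa_\pi=(1-G_\pi(\lambda))/(1-\lambda)$ is positive and Lipschitz.
- For a known compact interval $I\subset(0,\lambda/2]$, the function $G_\pi(p)$ is $C^2$ on $\Pi\times I$, with $\partial_p^2G_\pi<0$.
- Problem (1) has a solution $s^\star$ with values in a compact subset of the interior of $I$.

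A typical family is a mixture of the uniform law and several known alternatives, with weights depending on $x$. Both the null probability and the shape of the alternative then vary with the covariate. Let $N(\varepsilon)$ be the covering number of $\mathcal F$ in the supremum norm.

**Corollary 4.2.** *Under A2–A4, there is a learner with regret at most*
$$C\Big(\log T+\inf_{\varepsilon>0}\{\log N(\varepsilon)+T\varepsilon^2\}\Big),$$
*where $C$ also depends on the constants in A4. This is $O(K\log(eT/K))$ when $N(\varepsilon)\le(1+C/\varepsilon)^K$ and $K\le T$. It is $O(T^{d/(2\beta+d)})$ for a $\beta$-Hölder ball on $[0,1]^d$.*

## 5 Lower bounds

Both terms in Theorem 4.1 are needed. Put $a=\lambda/2$ and consider
$$G(p\mid x)=(1-\pi(x))\,p+\pi(x)F(p),\qquad F(p)=1-\big(1-\sqrt{p/a}\big)_+^2. \tag{6}$$
Here $X$ is uniform on $[0,1]^d$, $\pi(x)$ is the non-null probability, and $F$ is the non-null distribution function.

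**Theorem 5.1.** *For every $q$ and $\lambda$, there is an interval $\Pi\subset(0,1)$ with midpoint $\bar\pi$ such that the models (6) with $\pi(\cdot)\in\Pi$ satisfy A2–A4 with common constants. Every valid online procedure, even one that knows $T$ and $F$, satisfies the following.*

*(a) For $\pi\equiv\bar\pi$ and no covariates, $\mathrm{Reg}^{\rm true}_T\ge c\log T$ for all large $T$. This holds even if the procedure knows $\bar\pi$.*

*(b) For each $K\le T$, there is a fixed class with $N(\varepsilon)\le(1+1/\varepsilon)^K$ on which $\sup_\pi\mathrm{Reg}^{\rm true}_T\ge cK\log(eT/K)-1$.*

*(c) Over the $\Pi$-valued functions in the unit $\beta$-Hölder ball around $\bar\pi$, $\sup_\pi\mathrm{Reg}^{\rm true}_T\ge cT^{d/(2\beta+d)}-1$.*

Because the FDR is the expectation of a ratio, a procedure can sometimes gain power by making its FDP large on a rare event [14]. The proof first shows that this does not help in (6). Part (a) then uses the fact that a valid procedure must control the FDR conditionally on the non-null p-values.

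## 6 Conclusion

In the models studied here, finite-sample online FDR control is compatible with learning at the minimax rate, at an additive cost of order $\log T$. The procedure is randomized, relies on independence, and controls the FDR at fixed times. We have not addressed dependent p-values or data-dependent stopping, and we have not optimized constants.

# Appendix

## A Proof of results in Section 3

### A.1 Proof of Theorem 3.1

**Monotonicity.** Consider two runs that enter round $t$ with $W_t\ge W_t'$ and $R_{t-1}\ge R'_{t-1}$, and that share $(\omega_t,D_t,U_t)$. Both inequalities persist after the round:

- If $D_t=1$, neither run rejects, and $w\mapsto w-b\min\{1,(w-\omega_t)_+/(2b)\}$ is increasing.
- If $D_t=0$, then $\delta_t\ge\delta_t'$. The reward $q-\frac q2\mathbb 1\{R_{t-1}=0\}$ is also at least as large in the first run.

**One null hypothesis.** Condition on all covariates and labels. Fix $n$ and a null index $i\le n$. Let $\mathcal G$ be generated by the seed, all masked values, and $(D_t,U_t)_{t\ne i}$. All reserves are $\mathcal G$-measurable, as are $W_i$ and $\rho_i$.

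Let $f_0$ be the density of $P_i$. Since it is nondecreasing, for $p\le\lambda$,
$$f_0(p)\le\frac{\mathbb P(P_i>\lambda)}{1-\lambda}=b\cdot\frac{\mathbb P(P_i>\lambda)}{2\lambda}.$$
The last fraction is the decoy density. By independence, on $\{Y_i<\infty\}$,
$$\mathbb P(D_i=0\mid\mathcal G)\le b\,\mathbb P(D_i=1\mid\mathcal G).$$

Given $\mathcal G$, the count $R_n$ takes a fixed value $R^+\ge1$ if $\delta_i=1$, and a fixed value $R^-$ if $D_i=1$. After round $i$, the first run has more wealth and more rejections. Monotonicity gives $R^+\ge R^-\vee1$. Hence
$$\mathbb E\Big[\frac{\delta_i}{R_n\vee1}\Bigm|\mathcal G\Big]=\frac{\rho_i\,\mathbb P(D_i=0\mid\mathcal G)}{R^+}\le\frac{b\rho_i\,\mathbb P(D_i=1\mid\mathcal G)}{R^-\vee1}=\mathbb E\Big[\frac{b\rho_iD_i}{R_n\vee1}\Bigm|\mathcal G\Big].$$
When $\rho_i=0$, which includes the case $Y_i=\infty$, both sides vanish. Sum over null indices and apply (3). ∎

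## B Proof of results in Section 4

Write $\xi_t=q\delta_t-b\rho_tD_t$. By (4), $\rho_t$ is the probability, over $U_t$ alone, that $Y_t<\theta_t\hat s_t(X_t)$. Since decoys have density $\kappa/b$,
$$\mathbb E_t\delta_t=\mathbb E_t\,r(\theta_t\hat s_t),\qquad\mathbb E_t[b\rho_tD_t]=\mathbb E_t\,v(\theta_t\hat s_t),\qquad\mathbb E_t\xi_t=\mathbb E_t\,h(\theta_t\hat s_t). \tag{7}$$

### B.1 Proof of Lemma 4.1

By (7) and the definition of $\ell$,
$$\mathrm{Reg}_n=\sum_{t\le n}\mathbb E\,\ell(\theta_t\hat s_t)+y\,\mathbb E\sum_{t\le n}\xi_t.$$
The wealth update gives $\sum_{t\le n}\xi_t=W_{n+1}-\frac q2\mathbb 1\{R_n=0\}\le W_{n+1}$. This proves the first claim.

Since $\mathbb P(H=0\mid X)\le\kappa(X)$, (7) and (3) give
$$\mathbb EV_n\le\sum_{t\le n}\mathbb E\,v(\theta_t\hat s_t)\le q(\mathbb ER_n+1).$$
Thus $\mathbb ES_n\ge(1-q)\mathbb ER_n-q$, which is the second claim. ∎

### B.2 Proof of Lemma 4.2

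By A2, $\theta\mapsto r(\theta s)$ is concave. On $[1/2,3/2]$ its derivative is at most $2$ and is $4L$-Lipschitz. The map $\theta\mapsto v(\theta s)$ is linear. So on this interval $\ell(\theta s)$ and $h(\theta s)$ are bounded and Lipschitz in $\theta$, with $L'$-Lipschitz derivatives, where $L'=4L(1+yq)$. Let $r',\ell',h'$ denote derivatives at $\theta=1$.

**(a)** Since $\ell\ge0$,
$$0\le\ell((1+u)s)\le\ell(s)+u\ell'+L'u^2/2.$$
Take $|u|=\min\{1/2,\sqrt{\ell(s)}\}$ with sign opposite to $\ell'$, or let $u\to0$ if $\ell(s)=0$. This gives $|\ell'|\le C\sqrt{\ell(s)}$. Substituting back proves (a).

**(b) and the first claim of (c).** From $\ell'=yv(s)-(1+yq)r'$ and $h'=qr'-v(s)$, and from the definition of $\ell$,
$$h'=-\frac{v(s)+q\ell'}{1+yq},\qquad v(s)=qr^\star-q\ell(s)-(1+yq)h(s).$$
Put $c_1=qr^\star/(4(1+yq))$ and $u_0=\min\{1/2,c_1/L'\}$. For small enough $\Delta_0$, the condition $\Delta(s)\le\Delta_0$ implies $h'\le-2c_1$ and $|h(s)|\le c_1u_0/2$.

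Assume this condition. By smoothness and concavity, the derivative of $h(\theta s)$ is at most $-c_1$ on $[1-u_0,3/2]$. Therefore, for $u\ge-u_0$,
$$u\,h((1+u)s)\le u\,h(s)-c_1u^2\le-\frac{c_1}2u^2+\frac{h(s)^2}{2c_1}.$$
Also $h((1-u_0)s)\ge c_1u_0/2$. Concavity and $h(0)=0$ give $h(\theta s)\ge c_1u_0\theta/2$ for $\theta\le1-u_0$. This proves the first claim of (c), and (b) for $u<-u_0$.

If $\Delta(s)>\Delta_0$, then (b) holds after enlarging $C$, because $h$ is bounded.

**Second claim of (c).** By A3, there is $p_0\in(0,\lambda]$ with $(1+yq)G(p_0\mid x)-y\kappa(x)p_0\ge p_0$ on $\mathcal X_0$. Let $E=\{x\in\mathcal X_0:s(x)\le\varepsilon\}$. Changing $s$ to $p_0$ on $E$ increases $r+yh$ by at least
$$p_0\,\mathbb P(E)-(1+yq)\,\mathbb P(P\le\varepsilon).$$
This increase is at most $\ell(s)\le\Delta_0$. For small fixed $\varepsilon$ and $\Delta_0$, it follows that $\mathbb P(E)\le\mathbb P(\mathcal X_0)/2$. Hence
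$$r(\theta s)\ge\tfrac12\mathbb P(\mathcal X_0)\inf_{x\in\mathcal X_0}G(\theta\varepsilon\mid x),$$
and A3 completes the proof. ∎

### B.3 Auxiliary results

We use two potentials:
$$\Phi(w,B)=\int_{B/2}^w\varphi(w',B)\,dw',\qquad J(w)=1/\chi(w).$$
The first is nonnegative, $\frac12$-Lipschitz in $w$, and at least $(w-B)/2$. For $B\ge16$ and $w\le\sqrt B$, we have $\psi(w/B)\le16/9-B\le-B/2$. Consequently,
$$\varphi(w,B_t)=-1/2\quad\text{whenever }w\le4+2b. \tag{8}$$

**Lemma B.1.** *Let $B,B'\ge16$, $|B'-B|\le1/B$ and $|w'-w|\le1+2b$. Put $u=\varphi(w,B)$, $\eta=|u|+1/B$ and $\gamma=B^{-1/2}\eta^{3/2}$. Then*
$$|\varphi(w',B)-u|\le C\gamma,\qquad\Phi(w',B')-\Phi(w,B)\le u(w'-w)+C\gamma.$$
*Moreover, $\gamma\le\eta$, and $\gamma\le\varepsilon u^2+C_\varepsilon B^{-2}$ for every $\varepsilon>0$.*

*Proof.* Since $\min\{z,1-z\}^{-2}\le|\psi(z)|+4$, we have $\psi'\le32(1+|\psi|)^{3/2}$. Regard $\eta$ and $\gamma$ as functions of $(w,B)$, and put $z=w/B$. Where the clipping is inactive,
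$$0\le\partial_w\varphi\le32\gamma,\qquad\partial_B\varphi=-\frac\varphi B-z\,\partial_w\varphi=-\frac{(z\psi(z))'}{B^2}.$$
Where it is active, both derivatives vanish.

As $\eta\le1$, we have $\gamma\le\eta$. So $\log\eta$ is Lipschitz in $(w,B)$, and $\eta$ changes by at most a constant factor over the range in the statement. Thus $\partial_w\varphi\le C\gamma$ between $w$ and $w'$. This proves the first inequality, and the second when $B'=B$.

Integrating $\partial_B\varphi$ and using $\varphi(B/2,B)=0$ gives $\partial_B\Phi=-\bar z\varphi$. Here $\bar z\in(0,1)$ is the point of the unclipped range nearest to $z$. Changing $B$ to $B'$ therefore adds at most $C\eta/B\le C\gamma$, since $\eta\ge1/B$.

Finally, Young's inequality gives $\gamma\le\varepsilon\eta^2+\varepsilon^{-3}B^{-2}$, and $\eta^2\le2u^2+2B^{-2}$. ∎

**Lemma B.2.** *The drift $\mathbb E_tJ(W_{t+1})-J(W_t)$ is at most $2$, and it is zero when $W_t\ge2$. There is $w_0>0$ such that the drift is at most $-1$ when $W_t<w_0$ and $\Delta_t\le\Delta_0$.*

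*Proof.* Write $w=W_t$. For $w\ge1$, the claims follow from $W_{t+1}\ge w/2$, $J(1/2)=e$, and $J=1$ on $[1,\infty)$.

Let $w<1$. By (8), $m_t=\chi/2$ on $(-\infty,1]$. The potential $J$ can increase only on a decoy with $z:=2Y_t/\hat s_t(X_t)<\chi(w)$. In that case $\chi(\omega_t)=z$ and $W_{t+1}\ge(w+\omega_t)/2$. The function $\log J(w)=(1/w-1)_+$ is convex and nonincreasing, so
$$J(W_{t+1})\le\sqrt{J(w)J(\omega_t)}=(\chi(w)\,z)^{-1/2}.$$
Given $X_t$, decoys have density $\kappa\hat s_t/(2b)\le1/8$ in the variable $z$. Their contribution to the drift is at most
$$\frac18\int_0^{\chi(w)}(\chi(w)z)^{-1/2}\,dz=\frac14.$$

Now let $w<w_0\le\min\{q/4,\sqrt b\}$. A rejection gives $J(W_{t+1})\le J(q/2)\le J(w)/2$. With probability $w^2/(4b)$,
$$w-2bU_t\ge w-w^2/2\ge w/(1+w),$$
and then $\theta_t\ge\theta:=\chi(w)/(2e)$. Since $\log(1/\theta)\ge1/w$,
$$J(w)\,\mathbb E_t\delta_t\ge\frac{w^2}{8eb}\cdot\frac{r(\theta\hat s_t)}{\theta}\ge\frac1{8eb}\cdot\frac{r(\theta\hat s_t)}{\theta\log^2(1/\theta)}.$$
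By Lemma 4.2(c), this is at least $3$ when $\Delta_t\le\Delta_0$ and $w_0$ is small enough. The drift is then at most $1/4-3/2$. ∎

### B.4 Proof of Lemma 4.3

Let $\gamma_t$ be the value of $\gamma$ at $(W_t,B_t)$. We claim that, for a small constant $\varepsilon_0>0$,
$$\mathbb E_t\big[u_t\xi_t+\varepsilon_0(J(W_{t+1})-J(W_t))\big]\le-cu_t^2+C(\Delta_t+\gamma_t). \tag{9}$$

**Case 1: $W_t\ge2+2b$.** The potential $J$ does not change, and $\theta_t=1+\varphi(W_t-2bU_t,B_t)$. Lemma B.1 gives $|\theta_t-1-u_t|\le C\gamma_t$. By (7),
$$u_t\,\mathbb E_t\xi_t\le u_t\,h((1+u_t)\hat s_t)+C\gamma_t.$$
Lemma 4.2(b) yields (9).

**Case 2: $W_t<2+2b$ and $\Delta_t\le\Delta_0$.** By (8), $u_t=-1/2$ and $\theta_t=\chi(W_t-2bU_t)/2$. Lemma 4.2(c) gives $\mathbb E_t\xi_t\ge c\,\mathbb E_t\theta_t\ge0$.

- If $W_t<w_0$, the left side of (9) is at most $-\varepsilon_0$ by Lemma B.2.
- If $W_t\ge w_0$, then $\mathbb E_t\xi_t\ge c_2$ for a constant $c_2>0$. The left side is at most $-c_2/2+2\varepsilon_0$.

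Taking $\varepsilon_0=c_2/8$ proves (9).

**Case 3: $W_t<2+2b$ and $\Delta_t>\Delta_0$.** The left side of (9) is bounded above by a constant, which $C\Delta_t$ absorbs.

Now apply Lemma B.1 with $w'=W_t+\xi_t$ and $B'=B_{t+1}$. The actual wealth differs from $w'$ only at the first rejection, and this changes $\Phi$ by at most $q/4$. Combine with (9), and absorb $\gamma_t$ using the last inequality of Lemma B.1. All expectations are finite because $W_t\ge q2^{-t}$. Summing over $t$ gives
$$c\sum_{t\le n}\mathbb Eu_t^2+\mathbb E\,\Phi(W_{n+1},B_{n+1})\le\Phi(W_1,B_1)+\varepsilon_0J(W_1)+\frac q4+C\sum_{t\le n}\big(B_t^{-2}+\mathbb E\Delta_t\big).$$
The initial terms are constants, and $W_{n+1}\le B_{n+1}+2\Phi(W_{n+1},B_{n+1})$. ∎

### B.5 Proof of Theorem 4.1

The reserve (4) uses only masked data, so validity follows from Theorem 3.1.

When $W_t\ge2+2b$, Lemma B.1 gives $|\theta_t-1|\le C(|u_t|+1/B_t)$. Lemma 4.2(a) then gives
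$$\ell(\theta_t\hat s_t)\le C(u_t^2+B_t^{-2}+\Delta_t).$$
Otherwise $u_t^2=1/4$, and the same bound holds because $\ell$ is bounded. Lemmas 4.1 and 4.3 now imply (5).

The stated sequence has $|B_{t+1}^2-B_t^2|\le1$, so it is a schedule. It satisfies $B_{T+1}=B_1$ and $\sum_{t\le T}B_t^{-2}\le C\log T$. The bound on $\mathrm{Reg}_T^{\rm true}$ follows from Lemma 4.1. ∎

### B.6 Proof of Corollary 4.1

Rules are now numbers. The concave function $h$ is positive near zero and negative at $\lambda/2$. It has a unique positive root $\tau$, and $r^\star=G(\tau)$, so $\Delta(\tau)=0$.

With $c_3=2h(\tau/2)/\tau$, concavity gives $h(p)\ge c_3(\tau-p)$ on $[\tau/2,\tau]$ and $h(p)\le-c_3(p-\tau)$ on $[\tau,\lambda]$.

Let $\hat h_t(p)$ be the average over $i<t$ of
$$q\,\mathbb 1\{Y_i\le p\}-\Big(\frac q\lambda+\frac2{1-\lambda}\Big)p\,\mathbb 1\{Y_i=\infty\},$$
which has mean $h(p)$ by (2). Take $\hat s_1=0$ and $\hat s_t=\sup\{p\in[0,\lambda/2]:\hat h_t(p)\ge0\}$ for $t\ge2$.

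Write $e_t=\sup_{p\le\lambda}|\hat h_t(p)-h(p)|$. If $e_t\le c_3\tau/2$, the two bounds on $h$ give $|\hat s_t-\tau|\le e_t/c_3$. Hence $|\hat s_t-\tau|\le Ce_t$ in all cases.

The Dvoretzky–Kiefer–Wolfowitz inequality [20] states that an empirical distribution function of $n$ points has uniform error above $x$ with probability at most $2e^{-2nx^2}$. It gives $\mathbb Ee_t^2\le C/t$.

Lemma 4.2(a) at $s=\tau$ and the Lipschitz property of $h$ give $\Delta(p)\le C(p-\tau)^2$ when $|p-\tau|\le\tau/2$. Boundedness gives the same inequality elsewhere. Thus $\sum_{t\le T}\mathbb E\Delta_t\le C\log T$. ∎

### B.7 Proof of Corollary 4.2

**The form of the oracle.** For $z\in[0,1/q]$, define
$$\sigma(\pi,z)=\arg\max_{p\in I}\{G_\pi(p)-z\kappa_\pi p\},\qquad j(\pi,z)=qG_\pi(\sigma(\pi,z))-\kappa_\pi\sigma(\pi,z).$$
Both maps are Lipschitz, by strong concavity.

Optimality of $s^\star$ gives $\ell(s^\star)=0$ and $y\,h(s^\star)=0$. So $s^\star$ maximizes $r+yh$ pointwise. That is, $s^\star=\sigma(\pi^\star,z^\star)$ almost surely, where $z^\star=y/(1+yq)<1/q$.

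At this interior maximizer, $z^\star\kappa=G'(s^\star)$. This is positive because $G$ is nondecreasing and strictly concave on $I$. Hence $y>0$ and $h(s^\star)=0$. Taylor's theorem now gives $\Delta(s)\le C\|s-s^\star\|^2$ for every $I$-valued rule.

Where $\sigma$ is interior, $\partial_zj=(1-qz)\kappa_\pi^2/|G_\pi''(\sigma)|$. Where $\sigma$ stays at an endpoint, $j$ is constant in $z$. So $Q(z)=\mathbb E\,j(\pi^\star(X),z)$ is nondecreasing, vanishes at $z^\star$, and has slope at least $c$ near $z^\star$. It follows that $|Q(z)|\ge c|z-z^\star|$ on $[0,1/q]$.

**Regression.** We aggregate over a net, as in [26]. By (2), the bounded vector
$$\big(\mathbb 1\{Y\le p_i\}-(p_i/\lambda)\mathbb 1\{Y=\infty\}\big)_{i\le k}$$
has conditional mean $\mu(\pi^\star(X))$. On odd rounds, predict it by exponential weights over $\mu\circ\pi$, where $\pi$ ranges over an $\varepsilon$-net of $\mathcal F$.

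Square loss is exp-concave on bounded convex sets. The cumulative loss therefore exceeds that of every net element by at most $C\log N(\varepsilon)$ [5, Section 3.3]. Let $\hat\mu_t$ be the predictor built from the odd rounds before $t$, and let $\hat\pi_t(x)$ minimize $|\mu(\pi)-\hat\mu_t(x)|$ over $\Pi$. Each predictor is used at most twice. Taking expectations and using that $\mu$ is bi-Lipschitz,
$$\sum_{t\le T}\mathbb E\|\hat\pi_t-\pi^\star\|^2\le C\big(\log N(\varepsilon)+T\varepsilon^2\big).$$

**The multiplier.** For $t\ge3$, let $\hat Q_t(z)$ average $j(\hat\pi_t(X_i),z)$ over even $i<t$. Let $\hat z_t$ minimize $|\hat Q_t|$ on $[0,1/q]$, and output $\hat s_t=\sigma(\hat\pi_t,\hat z_t)$. The first two rules are arbitrary. Then
$$c\,|\hat z_t-z^\star|\le|Q(\hat z_t)|\le2\sup_z|\hat Q_t(z)-Q(z)|.$$

The even covariates are independent of $\hat\pi_t$. Given $\hat\pi_t$, the bias of $\hat Q_t$ is at most $C\|\hat\pi_t-\pi^\star\|$. The supremum of its centered part is at most its absolute value at $0$ plus the integral of its absolute derivative. The value and the derivative are centered averages of bounded i.i.d. variables, so this supremum has second moment at most $C/t$. Therefore
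$$\mathbb E\Delta_t\le C\big(\mathbb E\|\hat\pi_t-\pi^\star\|^2+1/t\big),$$
and Theorem 4.1 gives the general bound.

For the two examples, take $\varepsilon=\sqrt{K/T}$ and $\varepsilon=T^{-\beta/(2\beta+d)}$. The second uses the standard bound $\log N(\varepsilon)\le C\varepsilon^{-d/\beta}$. ∎

## C Proof of results in Section 5

### C.1 Auxiliary results

**The instances.** On $(0,a]$, the non-null density is $f(p)=(ap)^{-1/2}-1/a$. It vanishes at $a$ and satisfies $f'\le-1/(2a^2)$. For $\tau<a$ close to $a$, define $\bar\pi$ and $\bar\nu$ by
$$q\bar\pi F(\tau)=(1-q)(1-\bar\pi)\tau,\qquad\bar\nu=\frac{\bar\pi f(\tau)}{1-\bar\pi}.$$
As $\tau\uparrow a$, $\bar\pi$ tends to a limit in $(0,1)$ and $\bar\nu\to0$.

For a function $\pi(\cdot)$, let $s_\nu$ solve $\pi(x)f(s_\nu(x))=\nu(1-\pi(x))$. At $\pi\equiv\bar\pi$, we have $h(s_{\bar\nu/2})<0<h(s_{2\bar\nu})$. By continuity, these inequalities hold for all $\pi(\cdot)$ with values in a small closed interval $\Pi$ centered at $\bar\pi$. So $h(s_\nu)=0$ for some $\nu\in[\bar\nu/2,2\bar\nu]$.

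This rule maximizes $r+yh$ for $y=(1+\nu)/(1-q-q\nu)$, so it is an oracle $s^\star$. For small $\bar\nu$, its values lie in a fixed compact subset of $(a/2,a)$. Assumptions A2–A4 hold with $L=1$, $\mathcal X_0=[0,1]^d$, $I=[a/2,a]$ and $\mu(\pi)=G_\pi(\lambda)$.

**Disagreement with the oracle.** All p-values above $a$ are null. Cancelling their rejections preserves $S_T$ and cannot increase $\mathrm{FDP}_T$, so we assume there are none. We include all of the procedure's randomness in its seed.

Given the past and the seed, let $M_t(x,p)$ indicate that the decision at $(x,p)$ would differ from the oracle's. Define
$$l_t=\mathbb E_X\int_0^a|\pi f-\nu(1-\pi)|\,M_t\,dp,\qquad d_t=\mathbb E_X\int_0^a(1-\pi+\pi f)\,M_t\,dp,\qquad\mathcal L=\sum_{t\le T}\mathbb E\,l_t.$$
Here $d_t$ is the conditional probability of disagreement.

The bound on $f'$ gives $|\pi f-\nu(1-\pi)|\ge c|p-s^\star|$. For $\nu\le1$, we also have $1-\pi+\pi f\le2+|\pi f-\nu(1-\pi)|$ and $l_t\le2$. Hence
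$$l_t\ge c\,\mathbb E_X\Big(\int_0^aM_t\,dp\Big)^2,\qquad d_t^2\le C\,l_t. \tag{10}$$
These constants are uniform as $\tau\uparrow a$.

Finally, put $Z_n=qS_n-(1-q)V_n$ and $\tilde Z=Tr^\star(q-\mathrm{FDP}_T)$. Validity gives $\mathbb E\tilde Z\ge0$.

**Lemma C.1.** *If $\tau$ is close enough to $a$, then with $y'=\nu/(1-q-q\nu)$,*
$$\mathbb E|Z_T-\tilde Z|\le C_0(1+\mathcal L),\qquad\mathrm{Reg}_T^{\rm true}\ge\tfrac12\mathcal L+y'\,\mathbb E\tilde Z-\tfrac12.$$

*Proof.* We have $Z_T=R_T(q-\mathrm{FDP}_T)$, so
$$Z_T-\tilde Z=(q-\mathrm{FDP}_T)(R_T-Tr^\star).$$
If $R_T\ge Tr^\star/2$, then $|q-\mathrm{FDP}_T|\le2|Z_T|/(Tr^\star)$. Otherwise $|q-\mathrm{FDP}_T|\le1\le2|R_T-Tr^\star|/(Tr^\star)$. In both cases,
$$|Z_T-\tilde Z|\le\frac CT\big(Z_T^2+(R_T-Tr^\star)^2\big).$$
Each of $Z_T$ and $R_T-Tr^\star$ is a sum of bounded martingale differences plus a drift of magnitude at most $\sum_td_t$. By Cauchy–Schwarz and (10), each has second moment at most $CT(1+\mathcal L)$. This proves the first claim. Since $r^\star$ is bounded below, $C_0$ stays bounded as $\tau\uparrow a$.

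The oracle maximizes $\mathbb E[S_T-\nu V_T]$ and has $\mathbb EZ_T=0$. The procedure's shortfall in this objective is exactly $\mathcal L$. Substituting $V_T=(qS_T-Z_T)/(1-q)$ gives
$$(1-q-q\nu)\,\mathrm{Reg}_T^{\rm true}=(1-q)\mathcal L+\nu\,\mathbb EZ_T.$$
Thus $\mathrm{Reg}_T^{\rm true}\ge\mathcal L+y'\mathbb E\tilde Z-y'C_0(1+\mathcal L)$. Choose $\tau$ so that $y'C_0\le1/2$. ∎

From now on, $\tau$ and $\Pi$ are fixed.

### C.2 Proof of Theorem 5.1(a)

Let $\Gamma=\mathrm{Reg}_T^{\rm true}+1$. By Lemma C.1, $\Gamma\ge1/2$, $\mathcal L\le2\Gamma$ and $\mathbb E\tilde Z\le C\Gamma$.

Let $\mathcal C_n$ be generated by $(H_t,H_tP_t)_{t\le n}$. Given $\mathcal C_T$, the non-null p-values are constants and the nulls are independent uniforms. This stream satisfies A1, so validity gives $\mathbb E[\tilde Z\mid\mathcal C_T]\ge0$ almost surely.

Since the procedure is online, $z_n:=\mathbb E[Z_n\mid\mathcal C_T]$ is $\mathcal C_n$-measurable. Lemma C.1 yields
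$$\mathbb E|z_T|\le\mathbb E\tilde Z+C_0(1+\mathcal L)\le C\Gamma.$$

Given $\mathcal C_T$, the oracle's increments of $Z$ have conditional means
$$\zeta_t=qH_t\mathbb 1\{P_t<\tau\}-(1-q)\tau(1-H_t).$$
These are i.i.d., bounded, centered and nonconstant. An increment of $Z$ differs from the oracle's by at most the indicator of disagreement. So for $k\le T$,
$$\mathbb E\Big|z_T-z_{T-k}-\sum_{t=T-k+1}^T\zeta_t\Big|\le\sum_{t=T-k+1}^T\mathbb Ed_t.$$

The sum $\Sigma$ of these $k$ variables is independent of $z_{T-k}$. Comparing its second and fourth moments gives $\mathbb E|\Sigma|\ge c\sqrt k$. Since it is centered, $\mathbb E|x+\Sigma|\ge\frac12\mathbb E|\Sigma|$ for every $x$. Therefore
$$\sum_{t=T-k+1}^T\mathbb Ed_t\ge c\sqrt k-C\Gamma\ge\frac c2\sqrt k\qquad\text{for }C'\Gamma^2\le k\le T.$$

Hardy's inequality states that $\sum_k(k^{-1}\sum_{i\le k}x_i)^2\le4\sum_ix_i^2$. Apply it to the reversed sequence $(\mathbb Ed_t)$ and use (10):
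$$c\sum_{C'\Gamma^2\le k\le T}\frac1k\le\sum_{t\le T}(\mathbb Ed_t)^2\le C\Gamma.$$
If $\Gamma\le T^{1/4}$, the left side is at least $c\log T$ for large $T$. In either case $\Gamma\ge c\log T$. ∎

### C.3 Proof of Theorem 5.1(b) and (c)

Take functions $g_1,\dots,g_K$ with $|g_i|\le1$ and $\|g_i\|^2$ of order $1/K$. Let their supports be disjoint and contained in one half of the cube. Consider
$$\pi=\bar\pi+\sum_{i\le K}\alpha_ig_i,\qquad\alpha\in[-A,A]^K,$$
where $A$ is at most half the length of $\Pi$.

**Decisions yield an estimator.** The oracle satisfies
$$\log f(s^\star(x))=\log\nu-\log\frac{\pi(x)}{1-\pi(x)},$$
and $\log f$ is Lipschitz on the common range of the oracles. Compare two members $\pi,\pi'$ of the family. On the half of the cube where both equal $\bar\pi$, this identity gives $|\log\nu-\log\nu'|\le C\|s^\star_\pi-s^\star_{\pi'}\|$. On the whole cube it then gives
$$\|\pi-\pi'\|\le C\|s^\star_\pi-s^\star_{\pi'}\|.$$

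Let $\tilde s_t(x)$ be the Lebesgue measure of the set of p-values that would be rejected in round $t$ at covariate $x$. Then $|\tilde s_t-s^\star|\le\int_0^aM_t\,dp$. Let $\hat\alpha_t$ index a member of the family whose oracle is nearest to $\tilde s_t$. By (10) and the triangle inequality,
$$l_t\ge c\,\|\tilde s_t-s^\star\|^2\ge\frac cK\sum_{i\le K}(\hat\alpha_{t,i}-\alpha_i)^2.$$

**The estimation error.** Draw the $\alpha_i$ independently from a fixed smooth density on $[-1,1]$, rescaled to $[-A,A]$. Choose this density to vanish at the endpoints and to have finite Fisher information. The prior information for each coordinate is then $C/A^2$. Even if the labels are revealed, each round carries Fisher information at most $C/K$ about $\alpha_i$.

The van Trees inequality [12] bounds the Bayes squared error from below by the reciprocal of the sum of the prior information and the expected sample information. Applying it to each coordinate, and then using Lemma C.1, gives
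$$\sup_\alpha\mathrm{Reg}_T^{\rm true}\ge c\sum_{t\le T}\frac1{t/K+A^{-2}}-\frac12.$$

For (b), let the $g_i$ be indicators of sets of measure $1/(2K)$, and keep $A$ constant. The sum is at least $cK\log(eT/K)$.

For (c), let the $g_i$ be rescaled copies of a smooth bump on a regular grid, with $K$ of order $T^{d/(2\beta+d)}$. Take $A=c'K^{-\beta/d}$, with $c'$ small enough that the family lies in the Hölder ball. Then $A^{-2}$ is of order $T/K$, and the sum is at least $cK$. ∎
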